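# LONG STEPS IN THE DOUBLE PROJECTION ALGORITHM FOR SPLIT FEASIBILITY PROBLEMS: ACCELERATION WITHOUT INERTIA ON LINEAR EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search of the double projection algorithm can accept very long steps. We ask how much acceleration they provide. Let $t$ be the relaxation parameter, let $\lambda>1$ be the line search constant, and put $q(t)=1+\frac2\pi\arcsin\frac{\sqrt t}{2}$. For $0<t\le4$ and $t<2\lambda$, we construct a fixed sequence of trial stepsizes, scaled by a bound on the operator norm. With these stepsizes the algorithm remains Fejér monotone and weakly convergent on every consistent split feasibility problem. On consistent unconstrained linear equations, its error under a source condition of order $\nu$ is $O(N^{-q(t)\nu})$. At $t=4$ this is the optimal order of Krylov methods. Conversely, if $\bar t=t\lambda/(\lambda-1)<4$, no choice of accepted stepsizes, even with summable inertia, gives an exponent above $q(\bar t)$. For the extragradient method the two bounds coincide, at the exponent $4/3$. Active constraints can destroy the acceleration.

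**Keywords.** Acceleration; Double projection method; Line search; Long stepsizes; Split feasibility problem.

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces, and let $C\subset H_1$ and $Q\subset H_2$ be closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of $\Gamma=\{x\in C:Ax\in Q\}$. We assume throughout that $\Gamma\neq\emptyset$, and write $F=A^*(I-P_Q)A$. We call the problem *linear* if $C=H_1$ and $Q=\{b\}$.

In 2002, Byrne [2] proposed the CQ iteration $x_{n+1}=P_C(x_n-\beta F(x_n))$ with $0<\beta<2/\|A\|^2$. In 2012, Zhao et al. [3] studied the scheme
$$y_n=P_C(x_n-\beta_nF(x_n)),\qquad x_{n+1}=P_C\big(y_n-\beta_n(F(y_n)-F(x_n))\big),\tag{1.1}$$
where backtracking enforces $\beta_n\|F(x_n)-F(y_n)\|\le\mu\|x_n-y_n\|$ for a fixed $\mu\in(0,1)$. On linear problems, (1.1) is the extragradient method of Korpelevich [4].

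Dang et al. [5] combined the same predictor $y_n$ with a hyperplane correction of Iusem–Svaiter type [6]. Their double projection algorithm shrinks a constant trial stepsize until
$$\langle F(x_n),x_n-y_n\rangle\ge\lambda\langle F(x_n)-F(y_n),x_n-y_n\rangle,\tag{1.2}$$
where $\lambda>1$. For a fixed $t\in(0,2)$, it then sets
$$x_{n+1}=P_C(x_n-t\alpha_nF(y_n)),\qquad \alpha_n=\frac{\langle F(y_n),x_n-y_n\rangle}{\|F(y_n)\|^2}.\tag{1.3}$$
In 2023, Suantai, Kesornprom and Cholamjiak [7] sought more speed by performing this step from $w_n=x_n+\theta_n(x_n-x_{n-1})$, with $\theta_n\ge0$ summable. They gave a weak convergence theorem and deblurring experiments, but no rate.

The algorithm has another possible source of speed. The test (1.2) measures curvature only along the step, so it can accept stepsizes far above $1/\|A\|^2$. The correction (1.3) moves towards $\Gamma$ however long the accepted step is. *Can these long steps accelerate the algorithm, and by how much?*

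For gradient descent, acceleration by stepsizes is well understood. Young's Chebyshev stepsizes [8] attain the optimal order [9] on linear equations. On smooth convex functions, the silver stepsizes [10, 11] give the exponent $\log_2(1+\sqrt2)$, which is optimal among predetermined schedules [12, 13].

The closest work that we know is that of Wu et al. [14]. They use power-law stepsizes to obtain the essentially sharp exponent $2/3$ for the extragradient method on biaffine min-max problems, where the operator is skew and the iteration is linear. Our stepsizes also follow a power law, and we use the classical theory of products with zeros on a ray [15].

These results do not cover (1.2)–(1.3). Here both $\alpha_n$ and the outcome of the line search depend on the iterate, so the method is nonlinear even on linear problems. Moreover, the quadratic polynomial applied in one step may have no real zero, which rules out a Chebyshev construction.

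In this paper, we answer the question in terms of
$$q(t)=1+\frac2\pi\arcsin\frac{\sqrt t}{2}\quad(0<t\le4),\qquad \bar t=\frac{t\lambda}{\lambda-1}.$$
Thus $q(1)=4/3$, $q(2)=3/2$ and $q(4)=2$. For linear problems in which $A^*A$ has condition number $\kappa$, the worst-case number of iterations per halving of the error is as follows.

- Without inertia, it is at least of order $\kappa$ for every constant trial stepsize, however large (Proposition 3.1).
- If $t\le4$ and $t<2\lambda$, suitable trial stepsizes make it $O(\kappa^{1/q(t)})$ without inertia, and the error never increases (Theorem 3.1).
- If $\bar t<4$, it is in the long run at least of order $\kappa^{1/q(\bar t)}$, for all accepted stepsizes and all summable inertia (Theorem 3.2).

Hence $q(t)$ is optimal at $t=4$, and optimal up to $O(1/\lambda)$ for each $t<4$. For (1.1) we obtain the exact order $\kappa^{3/4}$.

## 2. Preliminaries

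Put $f(x)=\frac12\|(I-P_Q)Ax\|^2$, $U_\beta=P_C(I-\beta F)$, and
$$p_\tau(x)=1-\tau x+\tau x^2 .$$
Note that $p_\tau\ge1-\tau/4$, that $p_\tau\le1$ on $[0,1]$, and that $p_\tau\ge1$ on $[1,\infty)$. If $A$ has closed range, $\kappa(A)$ denotes the ratio of the largest to the smallest nonzero spectral value of $A^*A$.

**Lemma 2.1.** [16, 17] *The gradient of $f$ is $F$, and $F$ is $\|A\|^2$-Lipschitz. Moreover:*

1. *$\langle F(y),y-z\rangle\ge\|(I-P_Q)Ay\|^2$ for $y\in H_1$ and $z\in\Gamma$.*
2. *For $\beta>0$, the fixed point set of $U_\beta$ is $\Gamma$. If $\beta\le1/\|A\|^2$, then $U_\beta$ is nonexpansive.*
3. *$\langle F(x),x-U_\beta x\rangle\ge\|x-U_\beta x\|^2/\beta$ for $x\in C$. The left side is nondecreasing in $\beta$, because $P_C$ is monotone.*

**Lemma 2.2.** [16] *Let $U$ be nonexpansive with fixed point set $\Gamma\ne\emptyset$. If $\|x_n-z\|$ is nonincreasing for every $z\in\Gamma$ and $\|x_n-Ux_n\|\to0$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

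The next lemma is the source of the exponent.

**Lemma 2.3.** *Let $0<\tau<4$, $q=q(\tau)$ and $\rho>0$. Then*
$$\int_0^\infty\log p_\tau(\rho\xi^{-q})\,d\xi=0,\qquad \int_0^1\log p_\tau(\rho\xi^{-q})\,d\xi\ge0 .$$

*Proof.* We have $p_\tau(x)=|1+ax|^2$ with $a=\sqrt\tau\,e^{i\pi q/2}$. Apply the classical formula
$$\int_0^\infty\log(1+ax)\,x^{-1-c}\,dx=\frac{\pi a^c}{c\sin\pi c}\qquad(|\arg a|<\pi,\ 0<c<1)$$
with $c=1/q$. The right side is purely imaginary. Taking real parts and substituting $x=\rho\xi^{-q}$ gives the identity. As $\xi$ increases, the integrand is first positive and then negative. This gives the inequality. □

**Lemma 2.4.** *Let $0<t\le4$ and $q=q(t)$. There is $K_0=K_0(t)$ such that*
$$\prod_{k=1}^\infty\big(p_t(xk^{-q})+k^{-q}\big)\le\frac{K_0}{x}\qquad(x\ge1).$$

*Proof.* First let $t<4$. Since $p_t\ge1-t/4$ and $q>1$, omitting the added terms $k^{-q}$ changes the product by a bounded factor. Define
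$$\psi(\xi)=\log p_t(\xi^{-q})-q\log(1+\xi^{-2})=\log(\xi^{2q}-t\xi^q+t)-q\log(1+\xi^2).$$
This function is $C^1$ on $[0,\infty)$. At infinity, $\psi=O(\xi^{-q})$ and $\psi'=O(\xi^{-q-1})$. By Lemma 2.3, $\int_0^\infty\psi=-q\pi$. With $y=x^{1/q}$ and $V=\int_0^\infty|\psi'|$, comparison of the sum with the integral gives $\sum_{k\ge1}\psi(k/y)\le-q\pi y+V$. Hence
$$\prod_{k\ge1}p_t(xk^{-q})\le e^{V-q\pi y}\prod_{k\ge1}\Big(1+\frac{y^2}{k^2}\Big)^q=e^{V-q\pi y}\Big(\frac{\sinh\pi y}{\pi y}\Big)^q\le\frac{e^V}{x}.$$

Now let $t=4$, so that $q=2$, and put $y=\sqrt{2x}$. By continuity, we may assume that $y$ is not an integer. The $k$th factor is at most $(1-y^2/k^2)^2\,(1+(k-y)^{-2})$. The product is therefore at most
$$\frac{\sin^2\pi y}{\pi^2y^2}\prod_{k\ge1}\big(1+(k-y)^{-2}\big).$$
For an integer $k$ nearest to $y$, we have $\sin^2(\pi y)(1+(k-y)^{-2})\le1+\pi^2$. The product of the remaining factors is bounded uniformly in $y$. □

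**Lemma 2.5.** *Let $E$ be holomorphic on the strip $|\operatorname{Im}\zeta|<d$, with $|E|\le B$. Suppose that every real interval of length $r$ contains a point where $|E|\ge1/2$. Then $\int_I\log^-|E|\le K(d,B,r)$ for every real unit interval $I$, where $\log^-=\max\{0,-\log\}$.*

*Proof.* Translate $I$ to $[0,1]$, and suppose that the integrals tend to infinity along a sequence of such functions. By Montel's theorem, a subsequence converges locally uniformly. Its limit is not identically zero. By Hurwitz's theorem, near $I$ the late terms are monic polynomials of bounded degree, multiplied by functions uniformly bounded away from zero. Since $\int_I\log^-|\zeta-a|\,d\zeta\le2$ for all $a\in\mathbb C$, their integrals are bounded. This is a contradiction. □

## 3. The Double Projection Algorithm with Long Steps

We let the trial stepsize of [5] vary, and we allow a wider range of $t$.

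**Algorithm 3.1.** Fix $x_1\in C$, $\ell\in(0,1)$, $\lambda>1$, $t\in(0,2\lambda)$, and trial stepsizes $\gamma_n\ge\gamma>0$. If $x_n\in\Gamma$, put $x_{n+1}=x_n$. Otherwise let
$$y_n=P_C(x_n-\beta_nF(x_n)),$$
where $\beta_n$ is the first of $\gamma_n,\gamma_n\ell,\gamma_n\ell^2,\dots$ for which (1.2) holds. Define $x_{n+1}$ by (1.3).

The first lemma is auxiliary. The wider range of $t$ comes from keeping the term $\|(I-P_Q)Ay_n\|^2$, an idea used by Dong et al. [18].

**Lemma 3.1.** *Algorithm 3.1 is well defined, and $\beta_n\ge\underline\beta:=\min\{\gamma,\ell/(\lambda\|A\|^2)\}$. If $z\in\Gamma$ and $x_n\notin\Gamma$, then*
$$\|x_{n+1}-z\|^2\le\|x_n-t\alpha_nF(y_n)-z\|^2\le\|x_n-z\|^2-t(2\lambda-t)\alpha_n^2\|F(y_n)\|^2.\tag{3.1}$$
*The sequence $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof.* By Lemma 2.1, every stepsize $\beta\le1/(\lambda\|A\|^2)$ passes (1.2). This gives the bound on $\beta_n$. Let $x_n\notin\Gamma$ and put $\Delta_n=\langle F(y_n),x_n-y_n\rangle$. By (1.2) and Lemma 2.1,
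$$\Delta_n\ge\Big(1-\frac1\lambda\Big)\langle F(x_n),x_n-y_n\rangle\ge\frac{\lambda-1}{\lambda\underline\beta}\|x_n-U_{\underline\beta}x_n\|^2>0.\tag{3.2}$$
In particular, $F(y_n)\ne0$.

The function $\varphi(\xi)=\operatorname{dist}(Ay_n+\xi A(x_n-y_n),Q)$ is convex, and it is differentiable where it is positive. We have $\varphi(0)\varphi'(0)=\Delta_n>0$. Convexity gives $\varphi(1)\ge\varphi(0)+\varphi'(0)$ and $\varphi'(1)\ge\varphi'(0)$. Thus
$$\langle F(x_n)-F(y_n),x_n-y_n\rangle=\varphi(1)\varphi'(1)-\Delta_n\ge\varphi'(0)^2=\frac{\Delta_n^2}{\varphi(0)^2}.$$
By (1.2), the left side is at most $\Delta_n/(\lambda-1)$. Hence $\varphi(0)^2\ge(\lambda-1)\Delta_n$, and Lemma 2.1(1) yields
$$\langle F(y_n),x_n-z\rangle\ge\Delta_n+\varphi(0)^2\ge\lambda\Delta_n.$$
Expanding the square now gives (3.1).

Suppose that no iterate lies in $\Gamma$. Then (3.1) implies $\Delta_n/\|F(y_n)\|\to0$. Also $\|F(y_n)\|\le\|A\|\varphi(1)\le\|A\|^2\|x_1-z\|$, so $\Delta_n\to0$. Weak convergence follows from (3.2) and Lemma 2.2. □

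**Lemma 3.2.** *Let $Q=\{b\}$, $z\in\Gamma$, $g=F(x)\neq0$, $\beta>0$, $X=\beta A^*A$ and $y=x-\beta g$. The pair $(x,y)$ passes (1.2) if and only if $\lambda\langle Xg,g\rangle\le\|g\|^2$. In that case, define $\alpha$ by (1.3) and put $\omega=\alpha/\beta$. Then*
$$x-t\alpha F(y)-z=p_{t\omega}(X)(x-z),\qquad 0<t\omega\le\bar t.\tag{3.3}$$
*If also $\|Xg\|\le\varepsilon\|g\|$ with $\varepsilon<1$, then $|\omega-1|\le\varepsilon/(1-\varepsilon)$. If $\|X\|\le1$, then $\omega\ge1$.*

*Proof.* Put $g'=F(y)=g-Xg$. Substitution gives the form of the test, the identity in (3.3), and
$$\omega=\frac{\langle g,g'\rangle}{\|g'\|^2}=1+\frac{\langle Xg,g'\rangle}{\|g'\|^2}.$$
The test says that $\langle g,g'\rangle\ge(1-1/\lambda)\|g\|^2$. By the Cauchy–Schwarz inequality, $0<\omega\le\|g\|^2/\langle g,g'\rangle\le\lambda/(\lambda-1)$. The last two claims follow from the second expression for $\omega$. □

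Merely enlarging a constant trial stepsize does not help.

**Proposition 3.1.** *Fix $t,\lambda,\ell$, and let $\kappa$ be large enough in terms of these parameters. For every constant sequence $\gamma_n\equiv\gamma$, there are a linear problem in $\mathbb R^2$, with $\Gamma=\{0\}$ and the spectrum of $A^*A$ in $[1/\kappa,1]$, and a point $x_1\ne0$ such that*
$$\|x_{n+1}\|\ge\Big(1-\frac{\bar t}{\ell\kappa}\Big)\|x_n\|\qquad(n\ge1).$$

*Proof.* If $\gamma<1$, take $A^*A=I/\kappa$ and use (3.3). Otherwise choose $\beta=\gamma\ell^i\in[1,1/\ell)$ with $i\ge0$, and let $A^*A$ have the eigenvalues $1/\kappa$ and $1/\beta-1/\kappa$. For large $\kappa$, the number $1/(\lambda\beta)$ lies between them. Choose $x_1$ so that $F(x_1)$ has this Rayleigh quotient. The line search then returns $\beta$.

Since $p_{t\omega}(x)=p_{t\omega}(1-x)$, the step multiplies $x_1$ by the scalar $p_{t\omega}(\beta/\kappa)\ge1-\bar t/(\ell\kappa)>0$. The direction is unchanged, so the same step repeats. □

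We now construct the trial stepsizes. Assume $t\le4$, and write $q=q(t)$ and $T_j=2^{jq}$. Put
$$L=\Big\lceil\frac{2}{q-1}\Big\rceil,\qquad Z=\sum_{k\ge1}k^{-q},\qquad c=\frac{t\ell}{16\lambda}.$$
Fix a positive integer $R$ with $R^q\ge2K_0e^{5L+Z}$. Put $B=4\lambda R^q$, and fix an even integer $m\ge32B/c$. These choices depend only on $t,\lambda,\ell$.

For $j\ge0$ and $M=2^jR$, the *block of level $j$* is the nondecreasing list
$$\underbrace{1,\dots,1}_{LM},\ \Big(\frac MM\Big)^q,\ \Big(\frac M{M-1}\Big)^q,\ \dots,\ \Big(\frac MR\Big)^q=T_j .$$
For $J\ge0$, *sweep $J$* runs through the levels $j=0,1,\dots,J$ in order, repeating the block of level $j$ exactly $m(J-j+1)$ times.

A block of level $j$ has at most $(L+1)R2^j$ entries, whose sum is at most $(LR+ZR^q)T_j$. Summing over $j$ and $J$ gives a constant $K_1$ such that
$$\text{sweeps }0,\dots,J\text{ have at most }K_12^J\text{ entries in all, with sum at most }K_1T_J.\tag{3.4}$$

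**Lemma 3.3.** *Let $h_1,h_2,\dots$ be the entries of a block of level $j\ge1$. Suppose that $|\omega_i-1|\le h_i/(2M^q)$ and $0\le s\le1/4$. Then every initial partial product of $\prod_i|p_{t\omega_i}(h_is)|$ is at most $1$. The full product is at most $(1+cT_js)^{-1}$.*

*Proof.* Let $b_i$ be the maximum of $|p_{t\omega}(h_is)|$ over the values of $\omega$ allowed for $\omega_i$. These values lie in $[1/2,3/2]$. Hence $b_i\le1$ if $h_is\le1$, and $b_i\ge1$ if $h_is\ge1$. Since the $h_i$ are nondecreasing, every initial partial product is at most $\max\{1,\prod_i b_i\}$. It remains to show that $\prod_i b_i\le(1+c\xi)^{-1}$, where $\xi=T_js$.

Suppose that $\xi\le1$. Then all $b_i\le1$. For the entry $h_i=(M/(2R))^q$, the argument $x=h_is$ lies in $[\xi/4,1/2]$, and $tx/4\le t\omega x(1-x)\le3/2$. Thus $b_i\le1-tx/4\le(1+c\xi)^{-1}$.

Suppose that $\xi\ge1$, and put $x=M^qs=R^q\xi$. Since $p_{t\omega}=\omega p_t+1-\omega$ and $p_t\ge0$, we have
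$$b_i\le(1+\delta_i)(p_t(h_is)+\delta_i),\qquad \delta_i=h_i/M^q .$$
Because $p_t(s)\ge1/4$, the first $LM$ entries contribute at most $e^{5L}p_t(s)^{LM}$.

For $0<\rho\le1$, we have $1-p_t(\rho s)\le\min\{1,2\rho\}(1-p_t(s))$. Bernoulli's inequality then gives $p_t(\rho s)\ge p_t(s)^{2\rho}$. Since $2\sum_{k>M}(M/k)^q\le LM$, it follows that
$$p_t(s)^{LM}\le\prod_{k>M}p_t(xk^{-q}).$$
The entry $(M/k)^q$ has $\delta_i=k^{-q}$, and $p_t(xk^{-q})\ge1$ for $k<R$. Lemma 2.4 therefore yields
$$\prod_ib_i\le e^{5L+Z}\prod_{k\ge1}\big(p_t(xk^{-q})+k^{-q}\big)\le\frac{K_0e^{5L+Z}}{R^q\xi}\le\frac1{2\xi}\le\frac1{1+c\xi}.\qquad\square$$

The next lemma handles the nonlinearity. Either the algorithm follows the schedule closely, or the gradient is already as small as we need.

**Lemma 3.4.** *Let $Q=\{b\}$ and $z\in\Gamma$, and suppose that $S=\gamma A^*A$ satisfies $\|S\|\le1/4$. Let the numbers $\gamma_n/\gamma$, $n_0\le n<n_1$, form sweep $J$. Suppose that $C$ contains the closed ball of radius $2\|x_{n_0}-z\|$ about $z$. Then some $n\in[n_0,n_1]$ satisfies*
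$$\|S(x_n-z)\|\le\|x_{n_0}-z\|/T_J .$$

*Proof.* Write $u_n=x_n-z$ and $u=u_{n_0}$. We may assume that $Su_n\ne0$ throughout. By (3.1), $\|u_n\|\le\|u\|$ and the projection in (1.3) is inactive.

*Steps of level $0$.* Every tested stepsize satisfies $\|\beta F(x_n)\|\le\|u_n\|/4$, so the first projection is inactive too. Lemmas 3.1 and 3.2 give $\ell/\lambda\le\beta_n/\gamma\le1$ and $1\le\omega_n\le4/3$. The step therefore multiplies $u_n$ by a polynomial in $S$ whose value at $s\in[0,1/4]$ lies in $[0,(1+cs)^{-1}]$.

*Regular steps.* Call a step of level $j\ge1$ regular if
$$BT_j\|S^2u_n\|\le\|Su_n\|.\tag{3.5}$$
Consider a regular step with $\gamma_n=\gamma h$. Since $\|Su_n\|^2\le\|u_n\|\|S^2u_n\|$, we have $\|\gamma_nF(x_n)\|=h\|Su_n\|\le\|u_n\|$. So the first projection is inactive. In the notation of Lemma 3.2, $X=hS$ and
$$\frac{\|Xg\|}{\|g\|}\le\frac{h}{4\lambda M^q}\le\frac1{4\lambda}.$$
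Thus the trial stepsize is accepted, and $|\omega_n-1|\le h/(2M^q)$. Lemma 3.3 applies for as long as the steps remain regular.

If all steps of positive level are regular, the last $m$ blocks give
$$\|Su_{n_1}\|\le\sup_{s\ge0}\frac{s\,\|u\|}{(1+cT_Js)^m}\le\frac{\|u\|}{mcT_J}\le\frac{\|u\|}{T_J}.$$

*The first irregular step.* Otherwise, let $n$ be the first step of positive level that violates (3.5). Let $j$ be its level, and put $i=J-j+2$ and $a=1/(2BT_j)$. All $mi$ blocks of level $j-1$ have been completed. Hence $u_n=P(S)u$ for a polynomial $P$ with
$$|P(s)|\le(1+cT_{j-1}s)^{-mi}\qquad(0\le s\le1/4).$$
Splitting the spectrum at $a$ and using the failure of (3.5), we obtain
$$2a\|Su_n\|<\|S^2u_n\|\le a\|Su_n\|+\|u\|\sup_{a\le s\le1/4}s^2|P(s)|.$$
For $s=a\xi$ with $\xi\ge1$, the choice of $m$ gives
$$(1+cT_{j-1}s)^{m}\ge\Big(1+\frac{c\xi}{8B}\Big)^{m}\ge\Big(\frac{mc\xi}{16B}\Big)^2\ge4\xi^2.$$
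The supremum is therefore at most $a^24^{-i}$. Since $2^q\le4$, we conclude that $\|Su_n\|\le a4^{-i}\|u\|\le\|u\|/T_J$. □

**Theorem 3.1.** *Let $0<t\le4$, $t<2\lambda$ and $q=q(t)$. Apply Algorithm 3.1 to a linear problem, and let $z=P_\Gamma x_1$. Suppose that $\gamma\|A\|^2\le1/4$ and that the numbers $\gamma_n/\gamma$ run through the sweeps $0,1,2,\dots$. Then $\|x_n-z\|$ decreases to $0$, and the following bounds hold for all $N\ge1$.*

*(i) $\displaystyle\min_{n\le N}\|Ax_n-b\|^2\le K\,\frac{\|x_1-z\|^2}{\gamma N^{q}}$.*

*(ii) If $x_1-z=(A^*A)^\nu v$ with $\nu>0$, then $\|x_N-z\|\le K_\nu\,(\gamma N^q)^{-\nu}\|v\|$.*

*For operators with closed range, there is also a periodic version.*

*(iii) Let $\gamma=1/(4\|A\|^2)$, and repeat the first sweep $J$ for which $T_J\ge8\kappa(A)$. Each repetition takes at most $K\kappa(A)^{1/q}$ iterations and at least halves $\|x_n-z\|$.*

*The constant $K$ depends only on $t,\lambda,\ell$, and $K_\nu$ depends also on $\nu$.*

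*Proof.* Put $u_n=x_n-z$ and $S=\gamma A^*A$. All $u_n$ are orthogonal to $\ker A$. Let $e_J$ be the value of $\|u_n\|$ at the start of sweep $J$. For $\Lambda>1$, let $\Pi_J$ be the spectral projection of $S$ for the interval $[0,\Lambda/T_J]$.

Every step outside $\Gamma$, regular or not, has the form (3.3). For $x\ge0$, we have $|p_{t\omega}(x)|\le e^{(\bar t+2)x}$. Let $n$ be the index supplied by Lemma 3.4 for sweep $J$, and put $K_2=(\bar t+2)K_1$. By (3.4) and that lemma,
$$\|\Pi_Ju_n\|\le e^{K_2\Lambda}\|\Pi_Ju_1\|,\qquad \|(I-\Pi_J)u_n\|\le\frac{T_J}{\Lambda}\|Su_n\|\le\frac{e_J}\Lambda .$$
Since the error never increases,
$$e_{J+1}\le e^{K_2\Lambda}\|\Pi_Ju_1\|+e_J/\Lambda.\tag{3.6}$$
As $\|\Pi_Ju_1\|\to0$, this proves that $e_J\to0$.

Now let step $N$ belong to sweep $J$. By (3.4), $T_J\ge(N/K_1)^q$.

(i) If $J\ge1$, Lemma 3.4 applied to sweep $J-1$ gives $n\le N$ with
$$\gamma\|Au_n\|^2=\langle Su_n,u_n\rangle\le\|u_1\|^2/T_{J-1}.$$
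If $J=0$, take $n=1$.

(ii) Take $\Lambda=2\cdot4^\nu$. We have $\|\Pi_Ju_1\|\le(\Lambda/(\gamma T_J))^\nu\|v\|$. By (3.6), the numbers $a_J=(\gamma T_J)^\nu e_J$ satisfy
$$a_0\le\|v\|,\qquad a_{J+1}\le(4\Lambda)^\nu e^{K_2\Lambda}\|v\|+a_J/2.$$
They are therefore bounded by a constant times $\|v\|$. It remains to use $\|u_N\|\le e_J$.

(iii) We have $\|Su_n\|\ge\|u_n\|/(4\kappa(A))$. Lemma 3.4 and (3.1) show that each sweep at least halves the error. Its length is bounded by (3.4). □

**Remark 3.1.** For $t=4$ and $\lambda>2$, we obtain the orders $N^{-2\nu}$ and $\sqrt{\kappa(A)}$. These are the orders of the Chebyshev and conjugate gradient methods, and no Krylov method improves them in the worst case [9]. Algorithm 3.1 attains them without using earlier iterates, and the same stepsizes retain the guarantees of Lemma 3.1 on every consistent SFP. By Lemma 3.2, backtracking on a linear problem needs no additional applications of $A$ or $A^*$.

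We turn to the converse. The parameters in the next theorem may be chosen with full knowledge of the problem.

**Theorem 3.2.** *Let $0<\tau<4$ and $\kappa\ge3$. There are a linear problem with $\|A\|=1$, $\kappa(A)=\kappa$ and $\Gamma=\{0\}$, and a unit vector $x_0=x_1$, with the following property. Suppose that*
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-a_nF(w_n-\beta_nF(w_n)),$$
*where $0<a_n\le\tau\beta_n$, $\theta_n\ge0$ and $\sum_n\theta_n\le\Theta<\infty$. Then*
$$\|x_N\|\ge c_0\exp\big(-KN\kappa^{-1/q(\tau)}\big)\qquad(N\ge1).$$
*Here $K$ depends only on $\tau$, and $c_0>0$ depends only on $\tau$ and $\Theta$.*

*Proof.* Write $q=q(\tau)$, $\xi_0=\kappa^{-1/q}$ and $\tilde s(\xi)=(\xi_0/\xi)^q$. Define
$$s(\xi)=\begin{cases}e^{-\xi/\xi_0},&0<\xi<\xi_0,\\ \tilde s(\xi),&\xi_0\le\xi<1.\end{cases}$$
On $L^2(0,1)$, let $A$ be multiplication by $\sqrt{s}$, and take $b=0$ and $x_1\equiv1$. The spectrum of $A^*A$ is $[1/\kappa,1]$.

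Put $G_0=1$ and $G_n(s)=1-a_ns+a_n\beta_ns^2$. Then $x_N(\xi)$ is the value of $E_N\prod_{n<N}G_n$ at $s(\xi)$, where
$$E_0=E_1=1,\qquad E_{n+1}=(1+\theta_n)E_n-\theta_nE_{n-1}/G_{n-1}.\tag{3.7}$$
By Jensen's inequality,
$$\log\|x_N\|\ge\sum_{n<N}\int_0^1\log G_n(s(\xi))\,d\xi+\int_0^1\log|E_N(s(\xi))|\,d\xi.\tag{3.8}$$
We bound the two contributions separately.

*The stepsizes.* Let $n\ge1$ and $\rho=\sqrt{a_n\beta_n/\tau}$. Since $a_n\le\tau\rho$, we have
$$G_n(s)\ge p_\tau(\rho s)>0\qquad(s\ge0).\tag{3.9}$$
The ratio $p_\tau(x)/(1+x^2)$ lies between two positive constants. For $\xi<\xi_0$, we have $1\le\tilde s/s\le e(\xi_0/\xi)^q$, and hence
$$\log p_\tau(\rho\tilde s(\xi))-\log p_\tau(\rho s(\xi))\le K'+2q\log(\xi_0/\xi)$$
with $K'=K'(\tau)$. By Lemma 2.3, $\int_0^1\log p_\tau(\rho\tilde s(\xi))\,d\xi\ge0$. Therefore
$$\int_0^1\log G_n(s(\xi))\,d\xi\ge-(K'+2q)\,\xi_0.\tag{3.10}$$

*The inertia.* Put $\phi=\arccos(\sqrt\tau/2)>0$. The zeros of $G_n$ have arguments $\pm\phi_n$, where $2\cos\phi_n=\sqrt{a_n/\beta_n}$. Thus $\phi\le\phi_n<\pi/2$. On the sector $|\arg s|<\phi/2$, it follows that $|1/G_n|\le B_0:=\sin^{-2}(\phi/2)$. By (3.7), $|E_n|\le B_1:=e^{(1+B_0)\Theta}$ on this sector.

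For real $s>0$, write $1/G_{n-1}(s)=\mu_n+\varepsilon_n(s)$, where $\mu_n=\min\{1,1/G_{n-1}(s)\}$. Let $\tilde E_n$ solve (3.7) with $\mu_n$ in place of $1/G_{n-1}$. Since
$$\tilde E_{n+1}-\tilde E_n=\theta_n(\tilde E_n-\mu_n\tilde E_{n-1}),$$
induction shows that $\tilde E_n$ is nondecreasing in $n$. In particular, $\tilde E_N\ge1$. Subtracting the two recurrences gives
$$|E_N(s)-\tilde E_N(s)|\le e^{2\Theta}B_1\sum_{n<N}\theta_n\varepsilon_n(s).$$
By (3.9),
$$\int_0^\infty\varepsilon_n(s)\frac{ds}s\le B_2:=\int_0^1\Big(\frac1{p_\tau(x)}-1\Big)\frac{dx}x<\infty .$$
Averaging in $\zeta=\log s$ shows that every real interval of length $1+2e^{2\Theta}B_1B_2\Theta$ contains a point with $E_N(e^\zeta)\ge1/2$. By Lemma 2.5, the integral of $\log^-|E_N(e^\zeta)|$ over any unit interval is at most some $K''=K''(\tau,\Theta)$.

The image of Lebesgue measure under $\xi\mapsto\log s(\xi)$ is supported on $[-\log\kappa,0]$. Its density is at most $2e^{-(\zeta+\log\kappa)/q}$. The last integral in (3.8) is therefore at least $-2K''\sum_{i\ge0}e^{-i/q}$. Together with (3.10), this proves the theorem. □

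**Corollary 3.1.** *Suppose that $\bar t<4$, as is the case whenever $t<2\le\lambda$. Consider Algorithm 3.1, or its inertial form from [7] with $\sum\theta_n\le\Theta$, and allow any rule for choosing stepsizes that pass the line search test. None of the rates in Theorem 3.1 holds uniformly over linear problems with an exponent $q>q(\bar t)$.*

*Proof.* By (3.3), Theorem 3.2 applies with $a_n=t\alpha_n$ and $\tau=\bar t$. Letting $N\to\infty$ settles the claim for (iii). For (i) and (ii), take $\kappa=N^{q(\bar t)}$ with $N\ge3$. Then $\|x_n\|\ge c_0e^{-K}$ for all $n\le N$. Moreover, $\|Ax_n\|^2\ge\|x_n\|^2/\kappa$, and $x_1=(A^*A)^\nu v$ with $\|v\|\le\kappa^\nu$. □

For example, if $t=1$ and $\lambda=10$, the best exponent lies between $1.333$ and $1.354$. For the method (1.1) there is no gap.

**Corollary 3.2.** *Run (1.1) on a linear problem, backtracking from the trial stepsizes constructed for $t=1$ and $\lambda=1/\mu$. Then the conclusions of Theorem 3.1 hold with $q=4/3$. No positive stepsizes, with or without inertia of bounded sum, give a larger exponent.*

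*Proof.* The iteration is $x_{n+1}=x_n-\beta_nF(y_n)$. This is (3.3) with $t=\omega=1$, so all the bounds on $\omega$ hold trivially. The test is $\|Xg\|\le\|g\|/\lambda$. Hence regular steps are accepted, and $\beta_n\ge\underline\beta$. Lemma 2.1(1) gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\beta_n^2(\|g\|^2-\|Xg\|^2)\le\|x_n-z\|^2 .$$
These are the only properties of the iteration used in Lemma 3.4 and Theorem 3.1. The converse follows as in Corollary 3.1, with $\tau=1$. □

Finally, Theorem 3.1 does not extend to arbitrary constraints.

**Corollary 3.3.** *Fix $t,\lambda$ and $\eta>0$. There are $c_0,K>0$ such that, for every $\kappa\ge3$, the following holds for some SFP with $C$ a closed subspace, $Q=\{0\}$, $\Gamma=\{0\}$ and $\kappa(A)=\kappa$. From a suitable unit vector $x_1\in C$, Algorithm 3.1 satisfies $\|x_N\|\ge c_0\exp(-KN\kappa^{\eta-1})$ for all $N$ and all trial stepsizes.*

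*Proof.* Choose $\Lambda$ so large that $\tau=\bar t/(1+\Lambda^2)<4$ and $1/q(\tau)\ge1-\eta$. Let $A_0$ be the operator of Theorem 3.2, and put $F_0=A_0^*A_0$. On $L^2\times L^2$, take
$$C=L^2\times\{0\},\qquad A(x,x')=A_0(x+\Lambda x').$$
Then $F(x,0)=(F_0x,\Lambda F_0x)$. The predictor and the test are those for $A_0$, while $\alpha_n$ is divided by $1+\Lambda^2$. Theorem 3.2 therefore applies. □

## 4. Application to Image Restoration

Consider the deblurring model of [7]. Here $C=[0,255]^D$, $A$ is the blur matrix, and $Q=\{Ax^\circ\}$ for an original image $x^\circ\in C$. The peak signal-to-noise ratio (PSNR) of $x_n$ is a constant minus $20\log_{10}\|x_n-x^\circ\|$.

**Corollary 4.1.** *Run Algorithm 3.1 on this model with the parameters and periodic trial stepsizes of Theorem 3.1(iii). The PSNR never decreases, and $x_n$ converges to some $z\in\Gamma$. If no pixel of $z$ equals $0$ or $255$, then every sufficiently late period, of $O(\kappa(A)^{1/q(t)})$ iterations, at least halves $\|x_n-z\|$. If, in addition, $A$ is injective, each such period gains at least $6$ dB until the image is exact.*

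*Proof.* The first assertion follows from Lemma 3.1, because $x^\circ\in\Gamma$. If $z$ is interior to $C$, the ball condition of Lemma 3.4 holds for all large $n_0$. The projection in (1.3) is then inactive, so all later increments lie in the range of $A^*$. Summing them shows that $x_n-z$ lies in this range. The proof of Theorem 3.1(iii) now applies. If $A$ is injective, then $z=x^\circ$. □

For the value $t=1.9$ used in [7], we have $q(t)\approx1.484$. The period is then $O(\kappa(A)^{0.674})$, whereas Proposition 3.1 gives the worst-case order $\kappa$ for constant trial stepsizes.

These are statements about orders, for exact data and exact arithmetic. Our constants $R$ and $m$ are large, and an increasing list of stepsizes can amplify rounding errors. We report no numerical experiments.

## 5. Conclusions

On linear equations, the long steps permitted by (1.2) improve the order of convergence of the double projection algorithm, without inertia and without losing monotonicity of the error. The gain is governed by the relaxation parameter through $q(t)=1+\frac2\pi\arcsin\frac{\sqrt t}2$. This exponent is optimal at $t=4$, and optimal up to $O(1/\lambda)$ for each $t<4$. For the extragradient method, the optimal exponent is exactly $4/3$.

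We have not determined the exact best exponent for fixed $\lambda$ and $t<4$. It lies between $q(t)$ and $q(\min\{\bar t,4\})$.

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441–453.

[3] J. Zhao, Y. Zhang, Q. Yang, Modified projection methods for the split feasibility problem and the multiple-sets split feasibility problem, Appl. Math. Comput. 219 (2012), 1644–1653.

[4] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonom. i Mat. Metody 12 (1976), 747–756.

[5] Y. Dang, J. Sun, S. Zhang, Double projection algorithms for solving the split feasibility problems, J. Ind. Manag. Optim. 15 (2019), 2023–2034.

[6] A.N. Iusem, B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization 42 (1997), 309–321.

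[7] S. Suantai, S. Kesornprom, P. Cholamjiak, A double projection algorithm with inertial effects for solving split feasibility problems and applications to image restoration, J. Nonlinear Var. Anal. 7 (2023), 23–34.

[8] D. Young, On Richardson's method for solving linear systems with positive definite matrices, J. Math. and Phys. 32 (1953), 243–255.

[9] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992), 153–175.

[10] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging I and II, arXiv:2309.07879 and arXiv:2309.16530.

[11] J. Bok, J.M. Altschuler, Accelerating proximal gradient descent via silver stepsizes, arXiv:2412.05497.

[12] Y. Ye, K. Liu, Silver rate is (almost) optimal for gradient descent, arXiv:2609.09152.

[13] Y. Jeong, Y. Hong, Silver rate is sharp for gradient descent, arXiv:2611.30100.

[14] Y. Wu, W. Zheng, Y. Cai, H. Luo, Accelerating min-max optimization via power-law stepsizes, preprint, 2026 (cited from memory; not used in the proofs).

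[15] B.Ya. Levin, Lectures on Entire Functions, Amer. Math. Soc., Providence, 1996.

[16] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[17] C. Byrne, A unified treatment of some iterative algorithms in signal processing and image reconstruction, Inverse Problems 20 (2004), 103–120.

[18] Q.L. Dong, Y.C. Tang, Y.J. Cho, T.M. Rassias, "Optimal" choice of the step length of the projection and contraction methods for solving the split feasibility problem, J. Global Optim. 71 (2018), 341–360.
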